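\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Best Arm Identification for Cascading Bandits\\ with Correlated Clicks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
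We present \textsc{InterleaveBAI}, an algorithm that identifies an $\epsilon$-optimal list of $K$ out of $L$ items from cascading feedback, with no assumption on the joint distribution of the clicks.
The number of users it needs is polynomial in a dimension of the user population, which it does not have to know.
For a population of $M$ unknown user types this number is $\tilde O(LK^7M^3/\epsilon^4)$, whereas earlier polynomial guarantees secure only a $1-1/e$ fraction of the optimum.
So the factor $1-1/e$ in ranked bandits with finitely many types is a computational barrier and not a statistical one, and this persists when the users arrive in adversarial order.
The key step is to certify the values of all lists at once by interleaving a few stored half-lists.
We prove a lower bound for every population in terms of a closely related dimension.
For fixed $K$ and $\epsilon$, our coefficient $LM^2$ of $\log(1/\delta)$ cannot be improved in general.
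For mixtures of independent cascade models and small $\epsilon$, the optimal exponent of $L$ is $\Theta(\min\{K,\log(1/\epsilon)\})$.
\end{abstract}

\section{Introduction}
A recommender system displays $K$ items from a catalogue $[L]:=\{1,\ldots,L\}$ and hopes that the user likes at least one of them. In \emph{cascading bandits} \citep{craswell,kveton}, the user reads the list from the top and clicks on the first attractive item. The system learns only where, if anywhere, the click occurred.

\citet{zhong} initiated the study of best arm identification (BAI) in this model. Like most of the literature, they assume that different items attract the user \emph{independently}, so that the best list consists of the $K$ most popular items. Real preferences are correlated. Two popular items may appeal to the same people, and a good list serves several groups of people. Without independence, the best list solves a maximum coverage problem whose instance is hidden, and single-item statistics no longer determine it. There are two standard responses. One is to learn a greedy list, which needs polynomially many users but guarantees only a $1-1/e$ fraction of the optimum. The other is to test all $\binom LK$ lists. We ask when the optimum itself can be found with polynomially many users.

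\textbf{Main Contributions.}
First, we design an algorithm that is correct for \emph{every} joint distribution of clicks and estimates the values of all lists simultaneously. Its number of steps is polynomial in the \emph{width} of the population. This is the dimension of a linear space that approximately contains the indicators of the events ``no click on $A$'' (Theorem~\ref{thm:upper}). Three consequences follow.
\begin{itemize}
\item If there are $M$ user types, each with an arbitrary unknown set of attractive items, then $\mathrm{poly}(L,M,1/\epsilon)$ steps give an $\epsilon$-optimal list (Corollary~\ref{cor:types}). The degree of the polynomial does not depend on $K$.
\item If such users arrive in adversarial order, a variant has regret $\mathrm{poly}(L,M,\log T)\,T^{6/7}$ against the best list, with no approximation factor (Theorem~\ref{thm:regret}).
\item If the population is a mixture of $M$ independent cascade models, then $M^3L^{O(\log(K/\epsilon))}$ steps suffice. No separation or identifiability condition is needed.
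\end{itemize}
Second, we prove that some notion of width is unavoidable. At every population, every correct algorithm pays for the width of the near-optimal lists, measured in mean absolute error (Theorem~\ref{thm:lower}). Third, we show that the exponent of $L$ for mixtures at small $\epsilon$, and the coefficient of $\log(1/\delta)$ for finitely many types, have the right order in the worst case (Corollary~\ref{cor:compare}).

Our bounds count users, not arithmetic operations. The algorithm searches over lists between its experiments. Its running time cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since beating $1-1/e$ is NP-hard even when the user types are given \citep{feige}.

\textbf{Literature review.}
For independent Gaussian arms, the instance-wise complexity of BAI is now known up to constants \citep{aronow,yao}. For cascading feedback, \citet{zhong} treat fixed confidence, and \citet{balagopalan} derive a fixed-budget guarantee from their result. Both rely on independence.

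Correlated clicks are the subject of \emph{ranked bandits} \citep{radlinski} and of online submodular maximization \citep{streeter}, where the benchmark is $1-1/e$ times the optimum. For general submodular functions, polynomially many value queries cannot do better \citep{nemhauser}. The closest work to ours is that of \citet{simchowitz}. They show that exact identification can require trying essentially all lists, and they give algorithms for independent items. They ask whether exhaustive search can be avoided for favorable dependent distributions. Theorem~\ref{thm:upper} answers this question, and Theorem~\ref{thm:parity} adapts their construction. Related superpolynomial bounds appear in adversarial bandits with nonlinear rewards \citep{han} and in latent bandits \citep{kwon}.

The click probability of a list is a coverage function. \citet{chakrabarty} reconstruct a coverage function with $M$ elements from $O(LM)$ values, but the values must be exact and the queried sets may be arbitrarily large. \citet{feldman} learn coverage functions on most sets, which does not locate the maximum. Passive samples do not suffice for optimization \citep{balkanski}. Approximate inclusion--exclusion \citep{linialnisan} determines all values up to a constant error from sets of size $O(\sqrt K)$, and \citet{chierichetti} use this idea for choice models. To our knowledge, no polynomial bound was known for $M$ types with noisy feedback on lists of length $K$.

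Our method borrows several ideas. Growing a basis wherever a residual bound is large is the greedy reduced basis method of numerical analysis \citep{binev}. The determinant argument is standard in linear bandits \citep{abbasi}. Tables indexed by prefixes and suffixes are used to learn weighted automata \citep{beimel}, but there a teacher supplies counterexamples. Our agent has no teacher and must certify its model by itself. Interleaving was introduced to compare two rankings \citep{joachims}; we use it to measure inner products.

\section{Problem Setup}\label{sec:setup}
Let $2\le K<L$. A \emph{user} is a vector $W\in\{0,1\}^L$, where $W(i)=1$ means that item $i$ attracts her. A \emph{population} is any distribution $P$ on $\{0,1\}^L$. An \emph{arm} is an ordered list of $K$ distinct items. At step $t$, the agent pulls an arm $S_t=(i_1^t,\ldots,i_K^t)$ and a fresh user $W_t\sim P$ arrives. The agent observes only
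\[
\tilde k_t:=\min\{j: W_t(i_j^t)=1\}\in\{1,\ldots,K,\infty\}.
\]
For $A\subseteq[L]$, define
\[
Y_i:=1-W(i),\qquad Z_A:=\prod_{i\in A}Y_i,\qquad g(A):=\E Z_A,\qquad f(A):=1-g(A).
\]
Thus $f(S)$ is the click probability of the arm $S$. It does not depend on the order, so we identify an arm with its set of items when discussing values.

We allow a known nonempty family $\calS$ of feasible $K$-sets. It restricts the final answer but not the pulls. Unless stated otherwise, $\calS$ contains all $K$-sets. Let $f^*:=\max_{S\in\calS}f(S)$, and let $\calS_\epsilon:=\{S\in\calS:f(S)\ge f^*-\epsilon\}$ be the set of \emph{$\epsilon$-optimal arms}.

Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/4)$. An algorithm pulls arms adaptively, stops at a time $\calT$ and outputs $\hat S\in\calS$. It is \emph{$(\epsilon,\delta)$-PAC} if, under every population, it stops almost surely and $\hat S\in\calS_\epsilon$ with probability at least $1-\delta$. Following \citet{zhong}, we call $\calT$ the \emph{time complexity}. We write $\bbT^*(P,\calS)$, or simply $\bbT^*(P)$, for the infimum of $\E_P\calT$ over all $(\epsilon,\delta)$-PAC algorithms.

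A population \emph{has $M$ types} if its support has at most $M$ points. It is an \emph{$M$-mixture} if it is a mixture of at most $M$ product distributions. The classical cascade model is the case of a $1$-mixture.

For functions of the user, we write $\langle h,h'\rangle:=\E[hh']$ and $\|h\|:=\langle h,h\rangle^{1/2}$.

\begin{definition}[Width]
Let $\calA$ be a family of subsets of $[L]$ and let $p\in\{1,2\}$. The width $d_p(\calA,\gamma)$ is the least dimension of a linear space $V$ of functions on $\{0,1\}^L$ such that every $Z_A$ with $A\in\calA$ is within distance $\gamma$ of $V$ in $L^p(P)$.
\end{definition}
The space $V$ may depend on $P$, and its elements need not be observable through the feedback. Throughout, we set
\[
k:=\lfloor K/2\rfloor,\qquad \gamma:=\frac{\epsilon}{30K},\qquad d:=d_2(\{A:|A|\le k\},\gamma)\ge1 .
\]

\section{Algorithm}\label{sec:alg}
A \emph{half-list} is a sequence $U=(u_1,\ldots,u_k)$ of distinct items. Its prefixes are $U_j:=\{u_1,\ldots,u_j\}$, with $U_0=\emptyset$. Algorithm~\ref{alg} maintains a \emph{dictionary} of half-lists $U^1,\ldots,U^n$. We use $0$ as a dummy item: it is omitted from every set and list, and $Y_0:=1$.

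\textbf{Probes.}
For $i\in\{0\}\cup[L]$ and $a,b\in[n]$, consider the interleaved sequence
\[
i,\ u^a_1,\ u^b_1,\ u^a_2,\ u^b_2,\ \ldots,\ u^a_k,\ u^b_k .
\]
Keep only the first occurrence of each item, and truncate or pad the result to length $K$. We call this arm the \emph{probe} $(i,a,b)$.

A triple $(i,j,l)$ is \emph{admissible} if $j,l\in\{0,\ldots,k\}$, $l\in\{j-1,j\}$ and $j+l+\mathbf 1\{i\ne0\}\le K$. There are at most $(L+1)(K+1)$ such triples. For each of them, define an $n\times n$ matrix by
\begin{equation}\label{eq:gram}
G^i_{j,l}[a,b]:=g(\{i\}\cup U^a_j\cup U^b_l)=\langle Z_{U^a_j},\,Y_iZ_{U^b_l}\rangle .
\end{equation}
The set in \eqref{eq:gram} is an initial segment of the probe $(i,a,b)$. Hence each pull of this probe reveals whether the set contains an attractive item. Let $\hat G^i_{j,l}[a,b]$ be the fraction of the pulls of this probe in which it does not.

\textbf{Certificates.}
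A \emph{certificate} for a half-list $U$ is a sequence $x_0,\ldots,x_k\in\R^n$ with $x_0=(1,0,\ldots,0)$ such that, for every $j\in[k]$,
\begin{equation}\label{eq:cert}
\|x_j\|_2\le3,\qquad
x_j^\top\hat G^{0}_{j,j}x_j-2x_j^\top\hat G^{u_j}_{j,j-1}x_{j-1}+x_{j-1}^\top\hat G^{u_j}_{j-1,j-1}x_{j-1}\le72\gamma^2 .
\end{equation}
Checking this condition needs no pull of $U$. If every half-list has a certificate, fix one for each. Write each $K$-set as $S=U_k\cup U'_k\cup\{i\}$ for half-lists $U,U'$, with $i=0$ when $K$ is even, and put
\begin{equation}\label{eq:est}
\hat f(S):=1-x_k(U)^\top\hat G^i_{k,k}\,x_k(U').
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{InterleaveBAI}$(\epsilon,\delta,K)$}\label{alg}
\begin{algorithmic}[1]
\FOR{phase $N=1,2,4,8,\ldots$}
\STATE Discard all earlier data. Set $m=\big\lceil2\gamma^{-4}\big(6N+\log\frac{(L+1)(K+1)}{\delta}\big)\big\rceil$.
\STATE Let $U^1$ be any half-list.
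\FOR{$n=1,\ldots,N$}
\STATE In a fixed order, pull each probe $(i,a,b)$ with $\max\{a,b\}=n$ exactly $m$ times.
\IF{every half-list has a certificate}
\STATE Output a maximizer of $\hat f$ over $\calS$ and stop.
\ENDIF
\STATE Let $U^{n+1}$ be a half-list that has no certificate.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results}
We first bound the time complexity of Algorithm~\ref{alg}, then give two lower bounds, and then compare them. The symbols $c,c_1,c_2,\ldots$ stand for positive universal constants. Section~\ref{sec:sketch} outlines the arguments, and Appendices~\ref{app:regret} and~\ref{app:proofs} contain the complete proofs.

\subsection{Upper bound}
Define
\[
D:=Kd\log(1/\gamma),\qquad
\Phi(\epsilon,\delta):=\frac{LK^4D^2}{\epsilon^4}\Big(D+\log\frac L\delta\Big).
\]

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-PAC. Under every population, with probability at least $1-\delta$, it stops within $c_1\Phi(\epsilon,\delta)$ steps and
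\[
|\hat f(S)-f(S)|\le\epsilon/2\qquad\text{for every $K$-set }S .
\]
Moreover, $\E\calT\le c_2\Phi(\epsilon,\delta)$.
\end{theorem}

\textbf{Interpretation of the bound.}
The dictionary needs only $O(D)$ half-lists, so $O(LD^2)$ probes per phase account for all $\binom LK$ values. The remaining factor in $\Phi$ is the number of pulls per probe. The structure of the population affects only the stopping time. Correctness does not depend on it.

\textbf{Comparison to click-only feedback.}
Suppose that the agent may display any set of at most $K$ items but sees only whether a click occurred, as in the bandit feedback model of \citet{simchowitz}. It can then display each set in \eqref{eq:gram} separately. Theorem~\ref{thm:upper} continues to hold with an extra factor $K+1$.

\textbf{Specialization to structured populations.}
To apply the theorem, it suffices to exhibit an approximating space.

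\begin{proposition}\label{prop:width}
\begin{enumerate}
\item[(i)] If some $M$ vectors have total probability at least $1-\gamma^2$, then $d\le M$.
\item[(ii)] If $P$ is an $M$-mixture, then $d\le M(L+1)^{2\log_2(1/\gamma)}$.
\item[(iii)] Suppose that $W$ is computed from $s$ independent fair bits and their negations by an unbounded fan-in AND/OR circuit of size $s\ge2$ and depth $q$. Then $\log d\le(c\log(s/\gamma))^{q+2}$.
\item[(iv)] For every population, $d\le(L+1)^{\min\{k,\,c\sqrt{K\log(1/\gamma)}\}}$.
\end{enumerate}
\end{proposition}

Substituting these estimates into Theorem~\ref{thm:upper} gives the following, where $\tilde O$ hides powers of $\log(K/\epsilon)$.

\begin{corollary}\label{cor:types}
(i) If $P$ has $M$ types, then
\[
\E\calT=\tilde O\bigg(\frac{LK^6M^2}{\epsilon^4}\Big(KM+\log\frac L\delta\Big)\bigg).
\]
(ii) If $P$ is an $M$-mixture, then $\E\calT\le M^3L^{c\log(K/\epsilon)}\log(1/\delta)$.
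\end{corollary}

The algorithm is not told $M$, and it never sees the type of a user. Part (iii) of Proposition~\ref{prop:width} covers populations with exponentially many types. For instance, a user may have a random set of interests, with each item requiring its own combination of them. At constant depth and polynomial size, the time complexity is quasi-polynomial.

\textbf{Exact identification.}
Suppose that the optimal set is unique, and let $\Delta>0$ be its advantage over the second best set.

\begin{proposition}\label{prop:exact}
There is an algorithm that does not know $\Delta$ and, with probability at least $1-\delta$, outputs the optimal set within $c\,\Phi\big(\Delta/4,\ \delta/(2\log_2^2(4/\Delta))\big)$ steps.
\end{proposition}

\textbf{Users that change over time.}
Ranked bandits are usually analyzed without a stationarity assumption. Let $W_1,\ldots,W_T$ be any sequence fixed in advance. Define the regret
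\[
R_T:=\sum_{t=1}^TZ_{S_t}(W_t)-\min_{|S|=K}\sum_{t=1}^TZ_S(W_t).
\]
This is the number of clicks lost relative to the best fixed list.

\begin{theorem}\label{thm:regret}
For every $M$ and $T\ge2$, there is a randomized algorithm such that
\[
\E R_T\le(LM\log T)^{c}\;T^{6/7}
\]
for every sequence that contains at most $M$ distinct vectors. The algorithm is not given these vectors.
\end{theorem}

\subsection{Lower bound}
The first lower bound holds at each individual population.

\begin{theorem}\label{thm:lower}
For every population $P$ and every feasible family $\calS$,
\[
\bbT^*(P,\calS)\ge\frac{\log(1/(4\delta))}{K}\Big(d_1(\calS_\epsilon,6\epsilon)-1-\frac1{2\epsilon^2}\Big).
\]
\end{theorem}

The second concerns the two classes in Corollary~\ref{cor:types}. It pads the hidden-parity instance of \citet{simchowitz} and then reduces its number of types.

\begin{theorem}\label{thm:parity}
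Let $L\ge2K$ and $r\in[K]$.
\begin{enumerate}
\item[(i)] There are a $K$-mixture $P_0$ and a family of $(K+2^r)$-mixtures $P_J$, each $P_J$ having gap $\Delta\ge2^{-r-1}/K$, with the following property. Any algorithm that outputs the optimal set with probability at least $1-\delta$ under every $P_J$ satisfies
\[
\E_{P_0}\calT\ge\Big(\frac L{2K}\Big)^r\log\frac1{4\delta}.
\]
\item[(ii)] Let $K$ be odd, let $L+1$ be a power of two, and let $\epsilon<2^{-K-1}/K$. Then some population $P$ with $M=2(L+1)^{(K-1)/2}$ types satisfies
\[
\bbT^*(P)\ge\frac{LM^2}{8(2K)^K}\log\frac1{4\delta}.
\]
\end{enumerate}
\end{theorem}

\subsection{Comparison of the upper and lower bounds}
\begin{corollary}\label{cor:compare}
\begin{enumerate}
\item[(i)] Let $\calA_K$ be the family of all $K$-sets. For every population,
\[
\frac{\log(1/(4\delta))}{K}\Big(\frac{d_1(\calA_K,6\epsilon)}{\lceil1/\epsilon\rceil}-1-\frac1{2\epsilon^2}\Big)
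\le\max_{\calS}\bbT^*(P,\calS)\le c_2\Phi(\epsilon,\delta).
\]
\item[(ii)] Let $\epsilon\le1/(16K^2)$, $L\ge4K^2$, $M\ge1/\epsilon$ and $\delta\le1/16$. Put $\rho:=\min\{K,\log(1/\epsilon)\}$. Then
\[
L^{c_3\rho}\log\frac1{4\delta}\ \le\sup_{M\text{-mixtures }P}\bbT^*(P)\ \le\ \frac{M^3}{\epsilon^5}\,L^{c_4\rho}\log\frac1\delta .
\]
\item[(iii)] Let $K,L,M,\epsilon$ be as in Theorem~\ref{thm:parity}(ii), and let $\delta\le e^{-M}$. The supremum of $\bbT^*(P)$ over populations with $M$ types is $\Theta(LM^2\log(1/\delta))$, where the constants depend only on $K$ and $\epsilon$.
\end{enumerate}
\end{corollary}

Part (i) places the complexity of every population between two widths. They differ in the norm, in the accuracy and in the length of the lists. In part (ii), the restriction to small $\epsilon$ is natural for exact identification, because $\Delta\le1/K$ always holds. Indeed, the $K$ events ``$i$ is the only attractive item of the optimal set'' are disjoint, so some item can be replaced at a cost of at most $1/K$.

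\section{Proof sketch}\label{sec:sketch}

\subsection{Certifying lists that are never pulled}
A dimension bound suggests that a few lists should predict all the others. The difficulty is to know when we have found them. One exceptional list among $\binom LK$ may escape any number of spot checks, and that list may be the best one.

Two features of the model resolve this. First, $Z_AZ_B=Z_{A\cup B}$. So the agent can measure the $L^2(P)$ norm of a linear combination of indicators, although it cannot observe the combination itself. Second, multiplication by $Y_i$ does not increase norms. So a linear relation that holds in norm still holds after any items are appended. To exploit this, associate with a certificate the functions
\begin{equation}\label{eq:h}
h_j:=\sum_{a=1}^nx_j(a)Z_{U^a_j}.
\end{equation}
Then \eqref{eq:cert} says that $h_j$ is close to $Y_{u_j}h_{j-1}$. These $k$ local errors add up rather than multiply, so $h_k$ is close to $Z_{U_k}$.

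We call the estimates \emph{accurate} if $\|\hat G^i_{j,l}-G^i_{j,l}\|_{\rm op}\le\gamma^2$ for every admissible triple.

\begin{lemma}\label{lem:sound}
If the estimates are accurate and every half-list has a certificate, then $|\hat f(S)-f(S)|\le\epsilon/2$ for every $K$-set $S$.
\end{lemma}

A failure to certify is also informative. Call $U$ \emph{novel at level $j$} if
\begin{equation}\label{eq:novel}
\min_{x\in\R^n}\Big\{\Big\|Z_{U_j}-\sum_{a=1}^nx(a)Z_{U_j^a}\Big\|^2+\gamma^2\|x\|_2^2\Big\}>9\gamma^2 .
\end{equation}

\begin{lemma}\label{lem:complete}
If the estimates are accurate and $U$ has no certificate, then $U$ is novel at some level $j\in[k]$.
\end{lemma}

It matters here that the vectors $x_1,\ldots,x_k$ are chosen jointly. This lets us compare each $h_j$ directly with the true $Z_{U_j}$, so that no error is inherited from earlier levels.

\subsection{Proof sketch of Theorem~\ref{thm:upper}}
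\textbf{Concentration.}
Call phase $N$ \emph{good} if the estimates are accurate each time Line 6 is reached in it.

\begin{lemma}\label{lem:conc}
Conditionally on the earlier phases, phase $N$ is good with probability at least $1-\delta/(2N)$.
\end{lemma}

\textbf{Size of the dictionary.}
The width limits the number of novel half-lists at each level.

\begin{lemma}\label{lem:potential}
Let $\eta\in(0,1)$. Let $z_1,\ldots,z_s$ be vectors of norm at most $1$ in a Euclidean space, all within distance $\eta$ of a subspace of dimension at most $d'$, where $d'\ge1$. Suppose that for every $t\in[s]$,
\[
\min_{x\in\R^{t-1}}\Big\{\Big\|z_t-\sum_{a<t}x(a)z_a\Big\|^2+\eta^2\|x\|_2^2\Big\}>9\eta^2 .
\]
Then $s\le7d'\log(1/\eta)$.
\end{lemma}

\textbf{Time complexity.}
It follows that every good phase with $N\ge4D$ ends with an output. Phase $N$ takes at most $(L+1)N^2m$ steps, and summing over the phases gives $O(\Phi)$.

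\subsection{Proof sketch of Theorems~\ref{thm:lower} and~\ref{thm:parity}}
\textbf{Construct instances.}
One pull has $K+1$ possible outcomes, so it senses at most $K$ directions in the space of populations. A fast algorithm therefore examines only a low-dimensional space closely. If the width is larger than that dimension, duality yields a bounded perturbation that is orthogonal to this space and raises the value of a near-optimal arm. The same duality underlies statistical query lower bounds for agnostic learning \citep{dachman}. For Theorem~\ref{thm:parity}, the perturbation is the parity of $r$ hidden items.

\textbf{KL divergence.}
In both cases, we compare the information that the algorithm collects about the perturbation with the amount required by Theorem~\ref{thm:change}.

\section{Summary and Future work}
The best list can be identified from cascading feedback without assuming independent clicks, at a cost that is polynomial in the width of the population. For polynomially many user types, this removes the factor $1-1/e$ from both identification and regret.

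Several questions remain open. First, we do not determine the worst case over all populations. For small $\epsilon$, the exponent of $L$ lies between $\Omega(\min\{K,\log(1/\epsilon)\})$ and $O(\sqrt{K\log(1/\epsilon)})$, and the latter is no better than what approximate inclusion--exclusion gives. Any better bound on the width would improve it through Theorem~\ref{thm:upper}. A similar gap arises in agnostic learning of disjunctions \citep{diakonikolas}. Second, we do not know whether the two widths in Corollary~\ref{cor:compare}(i) are polynomially related. Third, we do not claim that the powers of $K$ and $1/\epsilon$, or the exponent $6/7$, are optimal.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.
\bibitem[Alon et~al.(1986)]{alon} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.
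\bibitem[Aronow et~al.(2026)]{aronow} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem[Balagopalan et~al.(2026)]{balagopalan} K.~Balagopalan, Y.~Li, Y.~Zhao, T.~Nguyen, A.~Daitche, H.~Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
\bibitem[Balkanski et~al.(2017)]{balkanski} E.~Balkanski, A.~Rubinstein, and Y.~Singer. The limitations of optimization from samples. In \emph{STOC}, 2017.
\bibitem[Beimel et~al.(2000)]{beimel} A.~Beimel, F.~Bergadano, N.~Bshouty, E.~Kushilevitz, and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM}, 47, 2000.
\bibitem[Binev et~al.(2011)]{binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.}, 43, 2011.
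\bibitem[Buhrman et~al.(1999)]{buhrman} H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chakrabarty and Huang(2012)]{chakrabarty} D.~Chakrabarty and Z.~Huang. Testing coverage functions. In \emph{ICALP}, 2012.
\bibitem[Chierichetti et~al.(2024)]{chierichetti} F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, and A.~Tomkins. Tight bounds for learning RUMs from small slates. In \emph{NeurIPS}, 2024.
\bibitem[Craswell et~al.(2008)]{craswell} N.~Craswell, O.~Zoeter, M.~Taylor, and B.~Ramsey. An experimental comparison of click position-bias models. In \emph{WSDM}, 2008.
\bibitem[Dachman-Soled et~al.(2015)]{dachman} D.~Dachman-Soled, V.~Feldman, L.-Y. Tan, A.~Wan, and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In \emph{SODA}, 2015.
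\bibitem[Diakonikolas et~al.(2025)]{diakonikolas} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
\bibitem[Feige(1998)]{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem[Feldman and Kothari(2014)]{feldman} V.~Feldman and P.~Kothari. Learning coverage functions and private release of marginals. In \emph{COLT}, 2014.
\bibitem[Han et~al.(2021)]{han} Y.~Han, Y.~Wang, and X.~Chen. Adversarial combinatorial bandits with general non-linear reward functions. In \emph{ICML}, 2021.
\bibitem[Joachims(2002)]{joachims} T.~Joachims. Optimizing search engines using clickthrough data. In \emph{KDD}, 2002.
\bibitem[Kaufmann et~al.(2016)]{kaufmann} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
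\bibitem[Kveton et~al.(2015)]{kveton} B.~Kveton, C.~Szepesv\'ari, Z.~Wen, and A.~Ashkan. Cascading bandits: Learning to rank in the cascade model. In \emph{ICML}, 2015.
\bibitem[Kwon et~al.(2022)]{kwon} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. Tractable optimality in episodic latent MABs. In \emph{NeurIPS}, 2022.
\bibitem[Linial et~al.(1993)]{lmn} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 40, 1993.
\bibitem[Linial and Nisan(1990)]{linialnisan} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.
\bibitem[Nemhauser and Wolsey(1978)]{nemhauser} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3, 1978.
\bibitem[Radlinski et~al.(2008)]{radlinski} F.~Radlinski, R.~Kleinberg, and T.~Joachims. Learning diverse rankings with multi-armed bandits. In \emph{ICML}, 2008.
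\bibitem[Simchowitz et~al.(2016)]{simchowitz} M.~Simchowitz, K.~Jamieson, and B.~Recht. Best-of-K bandits. In \emph{COLT}, 2016.
\bibitem[Streeter and Golovin(2008)]{streeter} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. In \emph{NIPS}, 2008.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yao et~al.(2026)]{yao} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\bibitem[Zhong et~al.(2020)]{zhong} Z.~Zhong, W.~C. Cheung, and V.~Y.~F. Tan. Best arm identification for cascading bandits in the fixed confidence setting. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
$Y_i$, $Z_A$ & indicators that $i$ is not attractive, and that no item of $A$ is attractive\\
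$f(A)$, $g(A)$ & probabilities of a click and of no click on $A$\\
$\calS$, $\calS_\epsilon$ & feasible sets, and the $\epsilon$-optimal ones among them\\
$k$, $\gamma$ & $\lfloor K/2\rfloor$ and $\epsilon/(30K)$\\
$d$, $D$ & width of the sets of size at most $k$, and $Kd\log(1/\gamma)$\\
$U^a_j$ & first $j$ items of the $a$-th half-list in the dictionary\\
$n$, $N$, $m$ & dictionary size, its capacity, and the number of pulls per probe\\
$N_S$ & number of pulls of the ordered arm $S$ up to time $\calT$\\
$P^S$ & law of the feedback on the ordered arm $S$ under $P$\\
\bottomrule
\end{tabular}
\end{center}

\section{Useful definitions and theorems}

\begin{theorem}[Standard concentration tools]\label{thm:tools}\
\begin{enumerate}
\item[(i)] (Azuma--Hoeffding.) Suppose that each martingale difference $\xi_t$ lies, given the past, in an interval of deterministic length $b_t$. Then $\Pr(\sum_t\xi_t\ge\tau)\le\exp(-2\tau^2/\sum_tb_t^2)$ for $\tau>0$.
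\item[(ii)] (Bernstein.) Let $X$ be a sum of independent variables in $[0,b]$ with $\E X\le1$. Then $\Pr(|X-\E X|>\tau)\le2\exp(-\tau^2/(3b))$ for $\tau\in(0,1]$.
\item[(iii)] \citep[Sections 4.2 and 4.4]{vershynin} There is a set $\mathcal N$ of at most $9^N$ unit vectors in $\R^N$ such that $\|F\|_{\rm op}\le2\max_{x,y\in\mathcal N}x^\top Fy$ for every $N\times N$ matrix $F$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{Consequence of \citealp[Lemma 1]{kaufmann}}]\label{thm:change}
Let $P$ and $P'$ have the same support, and let $\E_P\calT<\infty$. Suppose that an event $\calE\subseteq\{\calT<\infty\}$, determined by the run up to time $\calT$, has probability at least $1/2$ under $P$ and at most $\delta<1/4$ under $P'$. Then
\[
\sum_S\E_P[N_S]\,\KL(P^S\|P'^S)\ge\KL\big(\mathrm{Bern}(\tfrac12)\|\mathrm{Bern}(\delta)\big)\ge\frac12\log\frac1{4\delta}.
\]
\end{theorem}

\begin{theorem}[Polynomial approximation]\label{thm:poly}\
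\begin{enumerate}
\item[(i)] \citep{buhrman} For $\eta\le1/3$, the AND of $k$ bits is within $\eta$, at every input, of a polynomial of degree $O(\sqrt{k\log(1/\eta)})$.
\item[(ii)] \citep{lmn} A Boolean function computed by an AND/OR circuit of size $s$ and depth $q$ has Fourier weight at most $2s\cdot2^{-t^{1/q}/20}$ above degree $t$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\citealp{alon}]\label{thm:abi}
Let $K\le L$ be odd and let $L+1$ be a power of two. There is a distribution on $\{0,1\}^L$ with at most $2(L+1)^{(K-1)/2}$ support points under which any $K$ coordinates are independent fair bits.
\end{theorem}

\begin{theorem}[{\citealp[Theorem 2.2]{cesa}}]\label{thm:hedge}
Consider $E$ experts with losses in $[0,1]$. The exponential weights algorithm, tuned for $H$ rounds, has regret at most $\sqrt{H\log E}$ on every sequence of at most $H$ rounds.
\end{theorem}

\section{Influence of changing users}\label{app:regret}
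Lemmas~\ref{lem:sound} and~\ref{lem:complete} are deterministic statements about any population. We apply them to the empirical population of each block of time steps. A block then either reveals the values of all lists or supplies a novel half-list.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\textbf{Algorithm.}
Set $\epsilon=T^{-1/7}$ and $\gamma=\epsilon/(30K)$, and let
\[
N:=1+\big\lceil7kM\log(\sqrt M/\gamma)\big\rceil,\quad Q:=(L+1)N^2,\quad
B:=\Big\lceil\frac{3QN^2}{\epsilon\gamma^4}\log\big(2Q(K+1)T^2\big)\Big\rceil .
\]
Split time into blocks of length $B$, and start with a dictionary of one half-list. Run exponential weights over the $K$-sets, tuned for $T/B$ rounds, and let $p_\ell$ be its distribution during block $\ell$.

At each step, with probability $1-\epsilon$, pull a set drawn from $p_\ell$. Otherwise, draw $(i,a,b)$ uniformly from $(\{0\}\cup[L])\times[N]^2$ and pull that probe. If $\max\{a,b\}>n$, pull any arm instead.

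At the end of a full block, count the steps of this block at which $(i,a,b)$ was drawn and the set in \eqref{eq:gram} contained no attractive item. Let $\hat G^i_{j,l}[a,b]$ be this count times $Q/(\epsilon B)$. If every half-list has a certificate, update the weights with the losses $1-\hat f(S)$, clipped to $[0,1]$. Otherwise the block \emph{fails}. In that case, leave the weights unchanged and, if $n<N$, add a half-list without a certificate to the dictionary.

\textbf{Accuracy.}
Let $P_\ell$ be the empirical distribution of the users in block $\ell$, and let $g_\ell$ be its no-click function. Given the past, each estimate is a sum of independent variables in $[0,Q/(\epsilon B)]$. Its mean is the entry \eqref{eq:gram} for $P_\ell$. Apply Theorem~\ref{thm:tools}(ii) with $\tau=\gamma^2/N$, and take a union bound over at most $Q(K+1)T$ entries. With probability at least $1-1/T$, all entrywise errors are at most $\gamma^2/N$. The estimates are then accurate for $P_\ell$ in every full block. Call this event $\calE$.

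\textbf{Failed blocks.}
Let $\calX$ be the set of distinct users, and put $\|h\|_\calX^2:=M^{-1}\sum_{w\in\calX}h(w)^2$. This Euclidean space has dimension at most $M$. Also $\|Z_A\|_\calX\le1$, and $\E_{P_\ell}h^2\le M\|h\|_\calX^2$ for every $\ell$. Hence \eqref{eq:novel} for $P_\ell$ implies \eqref{eq:novel} for $\|\cdot\|_\calX$, with $\gamma$ replaced by $\gamma/\sqrt M$.

Suppose that $\calE$ holds and $N$ blocks fail. The first $N-1$ failures each enlarge the dictionary. By Lemma~\ref{lem:complete}, each of the first $N$ failures yields a half-list that is novel at some level. Lemma~\ref{lem:potential}, applied at each of the $k$ levels, gives $N\le7kM\log(\sqrt M/\gamma)$. This contradicts the choice of $N$, so fewer than $N$ blocks fail on $\calE$.

\textbf{Regret.}
Let $S^*$ be a best set in hindsight. On $\calE$, every loss passed to exponential weights is within $\epsilon/2$ of $g_\ell(S)$, by Lemma~\ref{lem:sound}. There are at most $L^K$ experts. Theorem~\ref{thm:hedge} therefore gives, for the sum over full blocks,
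\[
\sum_\ell\Big(\sum_Sp_\ell(S)g_\ell(S)-g_\ell(S^*)\Big)\le N+\frac{\epsilon T}B+\sqrt{\frac TBK\log L}.
\]
Outside $\calE$, this sum is at most $T/B$. Exploration costs at most $\epsilon T$ in expectation, and an incomplete last block costs at most $B$. Altogether,
\[
\E R_T\le2\epsilon T+(N+1)B+\sqrt{TBK\log L}+1 .
\]
Since $K<L$, both $N$ and $B/T^{5/7}$ are at most $(LM\log T)^{c}$. The theorem follows.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sound}}
Let $U$ be a half-list, let $x_0,\ldots,x_k$ be any vectors of norm at most $3$, and define $h_j$ by \eqref{eq:h}. By \eqref{eq:gram} and $Y_i^2=Y_i$,
\[
\|h_j-Y_{u_j}h_{j-1}\|^2=x_j^\top G^{0}_{j,j}x_j-2x_j^\top G^{u_j}_{j,j-1}x_{j-1}+x_{j-1}^\top G^{u_j}_{j-1,j-1}x_{j-1}.
\]
All three triples are admissible because $2j\le K$. Let $\hat R_j$ denote the quadratic form in \eqref{eq:cert}. When the estimates are accurate,
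\begin{equation}\label{eq:resid}
\big|\hat R_j-\|h_j-Y_{u_j}h_{j-1}\|^2\big|\le(9+18+9)\gamma^2=36\gamma^2 .
\end{equation}

Now let the vectors form a certificate. Then $h_0=1=Z_{U_0}$, and $\|h_j-Y_{u_j}h_{j-1}\|\le\sqrt{108}\,\gamma\le11\gamma$. We have
\[
Z_{U_j}-h_j=Y_{u_j}(Z_{U_{j-1}}-h_{j-1})+(Y_{u_j}h_{j-1}-h_j).
\]
Since $|Y_{u_j}|\le1$, induction gives $\|Z_{U_k}-h_k\|\le11k\gamma\le\alpha$, where $\alpha:=11\epsilon/60$.

Let $S=U_k\cup U'_k\cup\{i\}$ as in \eqref{eq:est}, and let $h'_k$ come from the certificate of $U'$. Then $g(S)=\langle Z_{U_k},Y_iZ_{U'_k}\rangle$ and $\|h_k\|\le1+\alpha$. Hence
\[
|g(S)-\langle h_k,Y_ih_k'\rangle|\le\alpha+(1+\alpha)\alpha\le0.41\epsilon .
\]
The triple $(i,k,k)$ is admissible, and $\langle h_k,Y_ih_k'\rangle=x_k(U)^\top G^i_{k,k}x_k(U')$. Replacing $G$ by $\hat G$ changes this by at most $9\gamma^2\le\epsilon/400$. The total error is below $\epsilon/2$. \qed

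\subsection{Proof of Lemma~\ref{lem:complete}}
Suppose that $U$ is novel at no level. Take $x_0=(1,0,\ldots,0)$, and for $j\in[k]$ let $x_j$ attain the minimum in \eqref{eq:novel}. Then $\|x_j\|_2\le3$ and $\|Z_{U_j}-h_j\|\le3\gamma$ for all $j\ge0$. Therefore
\[
\|h_j-Y_{u_j}h_{j-1}\|\le\|h_j-Z_{U_j}\|+\|Y_{u_j}(Z_{U_{j-1}}-h_{j-1})\|\le6\gamma .
\]
By \eqref{eq:resid}, $\hat R_j\le72\gamma^2$. So $x_0,\ldots,x_k$ is a certificate for $U$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}
Fix an admissible triple $(i,j,l)$. Let $F$ be the $N\times N$ matrix whose $(a,b)$ entry is $\hat G^i_{j,l}[a,b]-G^i_{j,l}[a,b]$ if the probe $(i,a,b)$ is pulled in this phase, and zero otherwise. Every error matrix for this triple at Line 6 is a submatrix of $F$, so it suffices to bound $\|F\|_{\rm op}$.

Fix unit vectors $x,y\in\R^N$. The probes are scheduled in a deterministic order of their indices. The half-lists $U^a$ and $U^b$ are chosen before the probe $(i,a,b)$ is first pulled. Hence $x^\top Fy$ is a sum of martingale differences, with $m$ terms for each pair $(a,b)$. Each such term lies in an interval of length $|x(a)y(b)|/m$, and is zero if the algorithm has already stopped. The squared lengths sum to $1/m$. Theorem~\ref{thm:tools}(i) gives
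\[
\Pr(x^\top Fy\ge\gamma^2/2)\le\exp(-m\gamma^4/2).
\]
By Theorem~\ref{thm:tools}(iii) and a union bound, the phase fails to be good with probability at most
\[
(L+1)(K+1)\,81^Ne^{-m\gamma^4/2}\le\delta\,(81e^{-6})^N\le\delta\,4^{-N}\le\frac\delta{2N}. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:potential}}
Let $\Gamma$ be the Gram matrix of $z_1,\ldots,z_s$, and let $e_1,\ldots,e_s$ be the standard basis of $\R^s$. The augmented vectors $(z_t,\eta e_t)$ have Gram matrix $\Gamma+\eta^2I$. The squared distance of the $t$-th of them from the span of the earlier ones equals $\eta^2$ plus the minimum in the hypothesis. It therefore exceeds $10\eta^2$. A Gram determinant is the product of these squared distances, so $\det(I+\Gamma/\eta^2)\ge10^s$.

Project the $z_t$ onto the given subspace and onto its orthogonal complement. This writes $\Gamma=\Gamma_1+\Gamma_2$, where both matrices are positive semidefinite, $\operatorname{rank}\Gamma_1\le d'$, $\tr\Gamma_1\le s$ and $\tr\Gamma_2\le s\eta^2$. By concavity of $\log\det$,
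\[
s\log10\le\log\det(I+\Gamma_1/\eta^2)+\frac{\tr\Gamma_2}{\eta^2}\le d'\log\Big(1+\frac s{d'\eta^2}\Big)+s .
\]
With $v=s/d'$, this gives $1.3v\le\log(1+v/\eta^2)\le v+2\log(1/\eta)$. Hence $v\le7\log(1/\eta)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Correctness.}
By Lemma~\ref{lem:conc}, all phases that are run are good with probability at least $1-\sum_{N=1,2,4,\ldots}\delta/(2N)=1-\delta$. On this event, Lemma~\ref{lem:sound} shows that the final estimates have error at most $\epsilon/2$. So the output is $\epsilon$-optimal.

\textbf{A large good phase ends with an output.}
Consider a good phase. By Lemma~\ref{lem:complete}, each half-list chosen at Line 9 is novel at some level. Assign it to one such level. Restricting the minimum in \eqref{eq:novel} to part of the dictionary can only increase it. Hence the functions $Z_{U_j}$ of the half-lists assigned to level $j$, taken in order, satisfy the hypothesis of Lemma~\ref{lem:potential} in $L^2(P)$ with $\eta=\gamma$ and $d'=d$. So Line 9 is executed at most $7kd\log(1/\gamma)<4D$ times. A phase without an output executes it $N$ times. Therefore every good phase with $N\ge4D$ ends with an output.

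\textbf{Bound the time complexity.}
Let $N_0$ be the smallest power of two that is at least $4D$. Phase $N$ takes at most
\[
(L+1)N^2m\le cL\gamma^{-4}N^2\big(N+\log(L/\delta)\big)
\]
steps. The phases up to $N_0$ thus take at most $c_1\Phi(\epsilon,\delta)$ steps in total. This proves the high-probability bound.

For $q\ge1$, phase $2^qN_0$ is reached only if none of the $q$ preceding phases is good. By Lemma~\ref{lem:conc}, this has probability at most $\prod_{s=0}^{q-1}2^{-s-1}=2^{-q(q+1)/2}$. That phase takes at most $c\,8^q\Phi(\epsilon,\delta)$ steps. The series $\sum_q8^q2^{-q(q+1)/2}$ converges, so $\E\calT\le c_2\Phi(\epsilon,\delta)$. In particular, the algorithm stops almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:width}}
We may use approximating functions that also depend on latent variables. Taking conditional expectations given $W$ fixes each $Z_A$, and increases neither distances nor the dimension.

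(i) Let $V$ be spanned by the indicators of the $M$ vectors. The restriction of $Z_A$ to these vectors lies in $V$ and has squared error at most $\gamma^2$.

(ii) Fix a component of the mixture, and let $q_i=\E Y_i$ under it. Expand $Z_A=\prod_{i\in A}(q_i+(Y_i-q_i))$ into terms indexed by $J\subseteq A$. The terms are orthogonal, and the term for $J$ has degree $|J|$ and squared norm
\[
w_J=\prod_{i\in J}q_i(1-q_i)\prod_{i\in A\setminus J}q_i^2 .
\]
Moreover,
\[
\sum_{J\subseteq A}2^{|J|}w_J=\prod_{i\in A}q_i(2-q_i)\le1 .
\]
With $r=\lfloor2\log_2(1/\gamma)\rfloor$, the terms of degree above $r$ thus have total squared norm at most $2^{-r-1}\le\gamma^2$. Let $V$ be spanned by the products of a component indicator with a monomial of degree at most $r$. Its dimension is at most $M(L+1)^r$.

(iii) The function $1-Z_A$ has a circuit of size $s+1$ and depth $q+1$. By Theorem~\ref{thm:poly}(ii), it is within $\gamma$ in $L^2$ of a polynomial in the latent bits of degree $t=\lceil(20\log_2(2(s+1)/\gamma^2))^{q+1}\rceil$. These polynomials form a space of dimension at most $(s+1)^t$.

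(iv) The function $Z_A$ is an AND of at most $k$ bits. Use either the polynomials of degree $k$ or those given by Theorem~\ref{thm:poly}(i). \qed

\subsection{Proof of Proposition~\ref{prop:exact}}
For $s=1,2,\ldots$, run Algorithm~\ref{alg} with $\epsilon_s=2^{-s}$ and $\delta_s=\delta/(2s^2)$. Stop as soon as the estimate of one feasible set exceeds those of all the others by more than $\epsilon_s$, and output that set.

With probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:upper} holds in every run. The output is then optimal. The procedure stops no later than the first $s$ with $2\epsilon_s<\Delta$. For this $s$, we have $\epsilon_s\ge\Delta/4$ and $s\le\log_2(4/\Delta)$. The width does not decrease as $\epsilon$ decreases, so the bounds $\Phi(\epsilon_s,\delta_s)$ grow at least geometrically. Their sum is at most a constant times the last one. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
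Fix an $(\epsilon,\delta)$-PAC algorithm with $\E_P\calT<\infty$, and put $\theta:=\log(1/(4\delta))>0$.

\textbf{The directions that the algorithm examines.}
For an ordered arm $S$, let $\Pi_S$ be the orthogonal projection of $L^2(P)$ onto the mean-zero functions of the feedback on $S$. Its rank is at most $K$. Define two positive semidefinite operators on $L^2(P)$ by
\[
\Lambda:=\sum_S\E_P[N_S]\,\Pi_S,\qquad
\Sigma h:=\sum_{S\in\calS}\Pr\nolimits_P(\hat S=S)\,\langle Z_S,h\rangle Z_S .
\]
Then $\tr\Lambda\le K\E_P\calT$ and $\tr\Sigma\le1$. Let $V$ be spanned by the constant function, the eigenvectors of $\Lambda$ with eigenvalue above $\theta$, and the eigenvectors of $\Sigma$ with eigenvalue above $2\epsilon^2$. Then
\[
\dim V\le1+\frac{K\E_P\calT}\theta+\frac1{2\epsilon^2}.
\]
It suffices to show that $\dim V\ge d_1(\calS_\epsilon,6\epsilon)$.

\textbf{An alternative population.}
Suppose not. Then there is $S^\circ\in\calS_\epsilon$ such that $Z_{S^\circ}$ is at distance more than $6\epsilon$ from $V$ in $L^1(P)$. By the Hahn--Banach theorem, some function $\psi$ satisfies
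\[
|\psi|\le1,\qquad\psi\perp V,\qquad\langle\psi,Z_{S^\circ}\rangle>6\epsilon .
\]
In particular, $\E\psi=0$, $\langle\psi,\Lambda\psi\rangle\le\theta$ and $\langle\psi,\Sigma\psi\rangle\le2\epsilon^2$. Let $P'$ have density $1-\psi/2$ with respect to $P$. Its click probabilities are $f'(S)=f(S)+\langle\psi,Z_S\rangle/2$. Hence $f'(S^\circ)>f^*+2\epsilon$.

Let $\calE$ be the event that the algorithm stops with $\langle\psi,Z_{\hat S}\rangle\le2\epsilon$. Under $P$, the mean of $\langle\psi,Z_{\hat S}\rangle^2$ is $\langle\psi,\Sigma\psi\rangle\le2\epsilon^2$. By Markov's inequality, $\calE$ has probability at least $1/2$ under $P$. On $\calE$, we have $f'(\hat S)\le f^*+\epsilon<f'(S^\circ)-\epsilon$. So $\calE$ has probability at most $\delta$ under $P'$.

\textbf{KL divergence.}
The likelihood ratio of $P'^S$ to $P^S$ is $1-\Pi_S\psi/2$. Since $-\log(1-v)\le v+v^2$ for $|v|\le1/2$, we get $\KL(P^S\|P'^S)\le\|\Pi_S\psi\|^2/4$. Therefore
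\[
\sum_S\E_P[N_S]\,\KL(P^S\|P'^S)\le\frac{\langle\psi,\Lambda\psi\rangle}4\le\frac\theta4 .
\]
Theorem~\ref{thm:change} says that the left side is at least $\theta/2$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:parity}}
(i) Call $K-r$ of the items \emph{anchors}, and call the other $L':=L-K+r$ items \emph{free}. Put $\beta:=1/(K-r+1)$. The population $P_0$ consists of $K-r+1$ groups, each of mass $\beta$. For each anchor, one group is attracted by that anchor alone. The last group is attracted by no anchor, and by each free item independently with probability $1/2$.

For an $r$-set $J$ of free items, obtain $P_J$ by multiplying the law of the last group by
\[
1-\tfrac12(-1)^{\sum_{i\in J}W(i)} .
\]
The new law is an equal mixture of the old law and of the old law conditioned on odd parity on $J$. The latter is a $2^{r-1}$-mixture. So $P_J$ is a $(K+2^r)$-mixture.

Let $S_J$ consist of $J$ and all the anchors. Under $P_J$, we have $g(S_J)=\beta2^{-r-1}$. Any other $K$-set containing all the anchors has $g=\beta2^{-r}$. Any $K$-set missing an anchor has $g\ge\beta$. So $S_J$ is optimal, with gap $\beta2^{-r-1}\ge2^{-r-1}/K$.

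If an arm $S$ does not contain $J$, then $P_J^S=P_0^S$. Otherwise, by data processing, $\KL(P_0^S\|P_J^S)\le\frac12\log\frac43\le\frac16$.

We may assume that $\E_{P_0}\calT<\infty$. For all but at most one $J$, the event that the algorithm stops with $\hat S\ne S_J$ has probability at least $1/2$ under $P_0$. It has probability at most $\delta$ under $P_J$. For these $J$, Theorem~\ref{thm:change} gives $\sum_{S\supseteq J}\E_{P_0}N_S\ge3\theta$, where $\theta=\log(1/(4\delta))$. An arm contains at most $\binom Kr$ sets $J$. Summing over $J$,
\[
\binom Kr\E_{P_0}\calT\ge3\theta\Big(\binom{L'}r-1\Big)\ge\theta\binom{L'}r .
\]
Finally, $L'\ge L/2\ge K$ implies $\binom{L'}r/\binom Kr\ge(L'/K)^r\ge(L/(2K))^r$.

(ii) Take $r=K$. There are no anchors, and $P_0$ is uniform on $\{0,1\}^L$. Since $\epsilon$ is smaller than the gap of each $P_J$, part (i) applies to every $(\epsilon,\delta)$-PAC algorithm. Let $P$ be the distribution in Theorem~\ref{thm:abi}. Every arm has the same feedback law under $P$ as under $P_0$, so
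\[
\E_P\calT=\E_{P_0}\calT\ge(L/(2K))^K\theta .
\]
It remains to note that $LM^2=4L(L+1)^{K-1}\le8L^K$, because $L\ge2K$. \qed

\subsection{Proof of Corollary~\ref{cor:compare}}
(i) The upper bound is Theorem~\ref{thm:upper}. For the lower bound, partition $\calA_K$ into at most $\lceil1/\epsilon\rceil$ nonempty families, on each of which $f$ varies by at most $\epsilon$. The width of a union is at most the sum of the widths. So one of these families $\calS$ has $d_1(\calS,6\epsilon)\ge d_1(\calA_K,6\epsilon)/\lceil1/\epsilon\rceil$. For this family $\calS_\epsilon=\calS$, and Theorem~\ref{thm:lower} applies.

(ii) Here $\log(1/\gamma)=O(\log(1/\epsilon))$. Parts (ii) and (iv) of Proposition~\ref{prop:width} give $d\le ML^{O(\rho)}$, and the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, take $r=\min\{K,\lfloor\log_2(1/(4K\epsilon))\rfloor\}$ in Theorem~\ref{thm:parity}(i). The gaps are at least $2\epsilon$, so that theorem applies to every $(\epsilon,\delta)$-PAC algorithm. All the populations involved are $M$-mixtures, since $K+2^r\le1/\epsilon$. Finally, $1/(4K\epsilon)\ge\epsilon^{-1/2}\ge8$ gives $r\ge\rho/4$, and $L/(2K)\ge\sqrt L$.

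(iii) Since $\log(1/\delta)\ge M\ge L$, the bound of Corollary~\ref{cor:types}(i) is $O(LM^2\log(1/\delta))$ for fixed $K$ and $\epsilon$. Theorem~\ref{thm:parity}(ii) gives the matching lower bound. \qed

\end{document}
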